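\documentclass[onecolumn,amsmath,amssymb,prl]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{The fundamental limit of network synchronization with time delays\\ and time-dependent linear couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A noisy network of $N$ nodes with static symmetric linear couplings, noise intensity $D$ and uniform delay $\tau$ is known to have a squared synchronization width of at least $3.06\,D\tau(1-1/N)$. We determine the corresponding limit when the linear couplings are arbitrary prescribed functions of time, possibly directed, of either sign and of any strength. For every $N\ge2$ the infimum of the time-averaged squared width is {\it exactly} $f_*D\tau(1-1/N)$. The constant $f_*$ is the value of a variational problem for one scalar delay equation, and $2.652<f_*<2.696$. The limit is approached by a complete graph with a single periodic coupling strength. The lower bound follows from an obstacle problem in the plane of the Floquet multipliers. We also show that no memoryless nonlinear law of polynomial growth can bring the constant below $5/2$, whereas a controller with memory reaches $2$.
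\end{abstract}
\maketitle

Networks of agents that try to agree on a common state appear throughout physics, biology and engineering \cite{Arenas,Olf}. Noise drives the agents apart, and delays restrict how strongly they can correct one another. It is therefore natural to ask how well such a network can be synchronized when its couplings are designed in the best possible way.

Hunt, Korniss and Szymanski \cite{HKS} raised this question for static symmetric linear couplings with a uniform delay $\tau$. Each eigenmode then has variance $D\tau f(\lambda\tau)$, and they identified the minimum of $f$ as the fundamental limit of synchronization efficiency. Hod \cite{Hod} approximated $f$ and its minimum analytically from the two poles that bound the synchronizable regime. The exact function is $f(\Lambda)=(1+\sin\Lambda)/(\Lambda\cos\Lambda)$ \cite{KM,HSK}. Its minimum, $3.06\ldots$, lies at $\Lambda=\cos\Lambda$ and is attained by the complete graph \cite{HSK,Ghaed}. Causality alone forces only the constant $2$, which a predictor with memory attains \cite{Astrom}.

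These results leave open how much of the gap between $2$ and $3.06$ is due to the couplings being static. Periodic gains are known to improve the stability of delayed feedback, as in vibrational control \cite{Lehman} and act-and-wait control \cite{Insp}. Temporal networks can also outperform the best static ones in other synchronization problems \cite{ZS}. Such constructions do not bound what a cleverer schedule could achieve. Moreover, once the coupling matrices at different times fail to commute, the eigenmode decomposition of Refs.~\cite{HKS,Hod,HSK,Ghaed} is lost. The goal of this Letter is to find the exact limit over {\it all} prescribed schedules of linear couplings.

The model is
\begin{equation}\label{model}
\partial_t h_i(t)=-\sum_{j=1}^N C_{ij}(t)\,[h_i(t-\tau)-h_j(t-\tau)]+\eta_i(t),
\end{equation}
with $h=0$ for $t\le0$ and Gaussian white noise $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. The $C_{ij}(t)$ are deterministic, real, measurable and locally bounded. We assume neither symmetry nor positivity. With $\bar h=N^{-1}\sum_ih_i$, the efficiency is measured by
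\begin{equation}
\mathcal W=\liminf_{L\to\infty}\frac1L\int_0^L\langle w^2(t)\rangle\,dt,\qquad w^2=\frac1N\sum_i(h_i-\bar h)^2 .
\end{equation}

For a real sequence $(k_j)_{j\ge1}$, let $g$ be the solution of
\begin{equation}\label{geq}
g'(t)=-\sum_{j\ge1}k_j\,g(t-j),\qquad g(0)=1,\qquad g(t)=0\ \ (t<0).
\end{equation}
The sum is finite for each $t$. Define
\begin{equation}
\kappa=\inf_{(k_j)}\int_0^\infty g(t)^2\,dt,\qquad f_*=2\kappa .
\end{equation}

\begin{theorem}\label{T1}
For every $N\ge2$, the infimum of $\mathcal W$ over all couplings in Eq.~(\ref{model}) is
\begin{equation}
\inf\mathcal W=f_*D\tau\,(1-1/N),\qquad\text{where}\quad 2.652<f_*<2.696 .
\end{equation}
It is approached by couplings $C_{ij}(t)=\lambda(t)/N$ with $\lambda$ real, periodic and piecewise constant.
\end{theorem}

\begin{theorem}\label{T2}
Replace Eq.~(\ref{model}) by $\partial_th=F(t,h(t-\tau))+\eta$, where $F$ is Borel and of at most polynomial growth in $h$, uniformly on bounded time intervals. Then, for every $N\ge2$,
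\begin{equation}
\mathcal W\ge\tfrac52D\tau\,(1-1/N).
\end{equation}
Values arbitrarily close to $f_*D\tau(1-1/N)$ are reached by time-independent laws $F$, which depend on $\bar h$ as well as on the differences $h_i-h_j$.
\end{theorem}

We first reduce Theorem \ref{T1} to periodic couplings. Choose units with $\tau=2D=1$, put $d=N-1$, and let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $\sum_ih_i=0$. The network Laplacian annihilates constant vectors, so $x=\Pi h$ obeys
\begin{equation}\label{xeq}
\partial_tx(t)=-A(t)\,x(t-1)+\Pi\eta(t)
\end{equation}
with a $d\times d$ matrix $A(t)$. Let $G(t,t')$ be the noise-free response to an impulse at $t'$, so that $G(t',t')=I$ and $G(t,t')=0$ for $t<t'$. With $\|\cdot\|$ the Hilbert--Schmidt norm,
\begin{equation}
I_L\equiv N\int_0^L\langle w^2\rangle\,dt=\iint_{0\le t'\le t\le L}\|G(t,t')\|^2\,dt\,dt' .
\end{equation}
We have to show that the infimum of $\liminf I_L/L$ is $\kappa d$.

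Call $A$ {\it resetting} if it has an integer period $m\ge2$ and every noise-free solution vanishes identically from $2m$ time units after its start. In that case
\[
\lim_{L\to\infty}\frac{I_L}{L}=J(A)\equiv\frac1m\int_0^mdt'\int_{t'}^\infty\|G(t,t')\|^2\,dt .
\]

\begin{lemma}\label{L1}
For every $A$ and every $L\ge9$ there is a resetting $\tilde A$ with
\[
J(\tilde A)\le\frac{(1+7/\sqrt L)\,I_L+9d}{L-2\sqrt L}.
\]
If $A$ is a piecewise constant multiple of $I$, so is $\tilde A$.
\end{lemma}

\pf We close the schedule with an act-and-wait step \cite{Insp}. Take $t_0\in[0,\sqrt L]$ and $t_1\in[L-\sqrt L,L]$, and let $m=\lceil t_1-t_0+2\rceil$. On $[t_0,t_0+m)$ set $\tilde A=A$ on $[t_0+1,t_1)$, $\tilde A=I$ on $[t_1+1,t_1+2)$, and $\tilde A=0$ elsewhere. Extend periodically. A noise-free solution started before $t_1$ is constant on $[t_1,t_1+1]$, falls linearly to zero at $t_1+2$, and then remains zero. Hence $\tilde A$ is resetting.

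For $t'\in[t_0,t_1]$ the new response equals $G(t,t')$ up to time $t_1$. Its norm is then at most $\|G(t_1,t')\|$ for two more time units. For $t'\in(t_1,t_0+m)$, an interval shorter than $3$, the response is a multiple of $I$ with coefficient in $[0,1]$ up to time $t_0+m$. Afterwards it is such a multiple of the response to an impulse at $t_0+m$. Thus
\[
mJ(\tilde A)\le I_L+2\int_0^{t_1}\!\|G(t_1,t')\|^2dt'+3\Big[3d+\int_{t_0}^L\!\|G(t,t_0)\|^2dt+2\|G(t_1,t_0)\|^2\Big].
\]
The average of the right side over $t_0$ and $t_1$ is at most $(1+5/\sqrt L+6/L)I_L+9d$. \done

We next replace the eigenmode decomposition by a spectral {\it inequality}. For $T\in\mathbb C$ define the continuous subharmonic function
\begin{equation}\label{q}
q(T)=\int_0^1|T|^{2s}|1+T|^{2-2s}\,ds .
\end{equation}
Parseval's identity for the function $e^{-\zeta s}/(1-e^{-\zeta})$ on $[0,1]$ gives
\begin{equation}\label{qsum}
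q(T)=\sum_{n\in\mathbb Z}\frac1{|\zeta+2\pi in|^2},\qquad T=\frac1{e^\zeta-1}.
\end{equation}
Put $\psi_\alpha(T)=q(T)-\alpha\log|T|$ for $\alpha>0$, and let $\oint$ denote the average over $|z|=1$.

\begin{lemma}\label{L2}
If $A$ is resetting and $u\le\psi_\alpha$ is continuous and subharmonic on $\mathbb C$, then $J(A)\ge d\,u(0)$.
\end{lemma}

\pf For $|z|=1$ consider functions $\phi:\mathbb R\to\mathbb C^d$ with $\phi(t-m)=z^m\phi(t)$, normed in $L^2[0,m]$. On these functions the operator $\mathcal L\phi=\phi'+A(t)\phi(t-1)$ has an inverse $\mathcal G_z$ with kernel $\sum_jG(t,t'-jm)z^{jm}$. Parseval's identity gives
\begin{equation}\label{pars}
mJ(A)=\oint\|\mathcal G_z\|^2 .
\end{equation}

Put $y_n(s)=z^n\phi(n+s)$ for $n\in\mathbb Z/m\mathbb Z$ and $0\le s\le1$, and let $(Xy)_n=y_{n-1}$. Then $\mathcal L$ becomes $\partial_s+z\mathbf A(s)X$ with boundary condition $y(0)=zXy(1)$, where $\mathbf A(s)$ has diagonal blocks $A(n+s)$. The fundamental matrix $E(s,z)$ of $y'=-z\mathbf AXy$ is entire in $z$. Its determinant is $1$, because $\mathbf AX$ is traceless.

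Let $\Phi(z)=zXE(1,z)$. For any complex $z\ne0$, a nonzero fixed vector of $\Phi(z)$ would give a nonzero noise-free solution with $\phi(t-m)=z^m\phi(t)$. This is impossible because $A$ is resetting. So $\det(I-\Phi)$ is entire and zero-free, and it equals $1$ at $z=0$. Consequently the $md\times md$ matrix $\mathbf T=\Phi(I-\Phi)^{-1}$ is entire, $\mathbf T(0)=0$, and its eigenvalues $T_j(z)$ satisfy
\begin{equation}\label{det}
\oint\sum_j\log|T_j|=\oint\log|\det\Phi|-\oint\log|\det(I-\Phi)|=0 .
\end{equation}

Now fix $|z|=1$ and write $\Phi=e^{-M}$. The substitution $y=E(s,z)e^{sM}v$ shows that $\mathcal L$ is similar to $\partial_s+M$ acting on $1$-periodic functions $v$. The eigenvalues of $\mathcal G_z$, with algebraic multiplicity, are therefore $(\zeta_j+2\pi in)^{-1}$, where the $\zeta_j$ are the eigenvalues of $M$. The Schur--Weyl inequality \cite{Weyl} bounds the sum of the squared moduli of the eigenvalues by the squared Hilbert--Schmidt norm. By Eq.~(\ref{qsum}),
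\[
\|\mathcal G_z\|^2\ge\sum_jq(T_j)\ge\sum_ju(T_j)+\alpha\sum_j\log|T_j| .
\]
The function $\sum_ju(T_j(z))$ is subharmonic: it is continuous, and the $T_j$ are locally holomorphic off a discrete set. Its average on the circle is thus at least $md\,u(0)$. Equations (\ref{pars}) and (\ref{det}) finish the proof. \done

The function $q$ also describes Eq.~(\ref{geq}). With $K(z)=\sum_jk_jz^j$, that equation is equivalent to the identity of formal power series
\[
\sum_{n\ge0}g(n+s)z^n=\frac{e^{-sK(z)}}{1-ze^{-K(z)}},\qquad0\le s\le1 .
\]
Call $\Omega\subset\mathbb C$ {\it admissible} if it is a bounded simply connected domain, symmetric about the real axis, which contains $0$ and omits $-1$. Let $T(z)=Rz+\cdots$ be its Riemann map from the unit disc, with conformal radius $R>0$. Let $\omega$ be its harmonic measure at $0$. The relation $T/(1+T)=Rz\,e^{-K(Rz)}$ defines real coefficients $k_j$. Evaluated at $Rz$, the series above is the bounded holomorphic function $(T/Rz)^s(1+T)^{1-s}$. Parseval's identity, integrated over $s$, and the mean value property give
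\begin{equation}\label{dom}
\int q\,d\omega=\int_0^\infty R^{2t}g(t)^2\,dt,\qquad\int\log|T|\,d\omega=\log R .
\end{equation}
In particular, $\kappa\le\int q\,d\omega$ for every admissible domain with $R=1$.

We can now estimate $\kappa$. The average of $q$ over the circle $|T|^2=\xi\ge1$ is $\sum_{n\ge0}\gamma_n\xi^{1-n}$, where $\gamma_n=\int_0^1\binom sn^2ds$. One has
\[
\gamma_0,\ldots,\gamma_4=1,\ \tfrac13,\ \tfrac1{120},\ \tfrac2{945},\ \tfrac{313}{362880}.
\]
For $n\ge1$ one also has $\gamma_{n+1}\le\gamma_nn^2/(n+1)^2$, and so $\sum_{n\ge4}\gamma_n<0.004$. The unit disc is admissible, which gives the first of the two bounds
\begin{equation}\label{upper}
\kappa\le\sum_n\gamma_n<1.348,\qquad\oint\psi_{2.4}(\sqrt{1.2}\,z)<1.3253 .
\end{equation}
The second follows from the same series at $\xi=1.2$.

\begin{lemma}\label{L3}
Every solution of Eq.~(\ref{geq}) satisfies $\int_0^4g^2\,dt>1.3261$ and
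\[
\int_0^\infty e^{-2\nu t}g^2\,dt\ge1.326-2.4\,\nu\qquad(\nu\ge0).
\]
\end{lemma}

\pf Write $k=k_1$ and $y=g(3)$. For $0\le s\le1$ we have $g(s)=1$, $g(1+s)=1-ks$, and
\begin{align*}
g(2+s)&=(1-k)(1-s)+ys-\tfrac12k^2s(1-s),\\
g(3+s)&=y+(\text{const})\,s+\big[\tfrac12k(k-1)(k-2)-ky\big]s^2-\tfrac16k^3s^3 .
\end{align*}
With $y_*=(k^2+4k-4)/8$, direct integration gives
\[
\int_1^3g^2\,dt=\tfrac54-\tfrac32k+\tfrac{13}{24}k^2+\tfrac1{24}k^3+\tfrac1{320}k^4+\tfrac13(y-y_*)^2 .
\]
On $[3,4]$ use $g^2\ge2\chi g-\chi^2$ with $\chi=0.054(1+6s-10s^2)$, which is orthogonal to $s$. This yields
\[
\int_3^4g^2\,dt\ge0.018(4+k)y-0.009k(k-1)(k-2)+0.0039k^3-0.006804 .
\]
Adding and minimizing over $y$, we find $\int_1^4g^2\,dt\ge p(k)$, where
\[
p(k)=1.203308-1.492944k+0.586423\overline6\,k^2+0.03881\overline6\,k^3+0.003125k^4 .
\]
Here $p''>0.8$ everywhere, $p(1.13)>0.32618$ and $|p'(1.13)|<0.001$. Hence $p>0.3261$.

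For the second claim, note that $\int_0^s(1-ks')^2ds'\ge s/4$. The distribution function of $g^2dt$ therefore dominates that of the measure with density $1$ on $[0,1]$, density $1/4$ on $[1,2]$, and an atom $0.076$ at $t=4$. This measure has mass $1.326$ and first moment $1.179$. Integrate $e^{-2\nu t}\ge1-2\nu t$ against it. \done

Thus $1.326<\kappa<1.348$, which is the numerical assertion of Theorem \ref{T1}.

The main task is to show that the bounds of Lemma \ref{L2} reach $\kappa$. Let $u_\alpha$ be the largest subharmonic minorant of $\psi_\alpha$, and put
\[
V_\alpha=\psi_\alpha-u_\alpha,\qquad\Omega_\alpha=\{V_\alpha>0\}.
\]
This is the obstacle problem familiar from quadrature domains and Hele-Shaw flow \cite{Sakai}. By Poisson modification and the continuity principle \cite{Ransford}, $u_\alpha$ is continuous, and it is harmonic in the open set $\Omega_\alpha\ni0$.

The set $\Omega_\alpha$ is symmetric about the real axis. It increases with $\alpha$, because $u_{\alpha'}+(\alpha'-\alpha)\log|T|$ is a subharmonic minorant of $\psi_\alpha$ for $\alpha'>\alpha$. It is also bounded. Indeed,
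\[
\Delta q=4\int_0^1|T|^{2s-2}|1+T|^{-2s}|T+s|^2\,ds\ge\frac1{27},
\]
as one sees by treating $|T|\le2$ and $|T|\ge2$ separately. So $q-|T|^2/108$ is subharmonic. Add to it the function $|T|^2/108-\alpha\log|T|$, made constant inside the circle on which it is minimal. The resulting minorant shows that
\begin{equation}\label{bdd}
\Omega_\alpha\subset\{|T|\le\sqrt{54\alpha}\}.
\end{equation}
Finally, $\Omega_\alpha$ is connected, since on a component omitting $0$ the function $V_\alpha$ would be subharmonic with zero boundary values.

To use Eq.~(\ref{dom}) we need $\Omega_\alpha$ to be admissible. The danger is that it might surround the point $-1$. The next lemma excludes this in the range of $\alpha$ that matters.

\begin{lemma}\label{L4}
The set $\Omega_{2.4}$ does not meet the ray $(-\infty,-1]$.
\end{lemma}

\pf We construct two subharmonic minorants of $\psi_{2.4}$, such that each point of the ray is a point of equality for one of them.

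(a) {\it Coordinates.} Put $r=|T|$, $\rho=|1+T|$, $S=r+\rho$, $\delta=\rho-r\in[-1,1]$, and $Z=T(1+T)=Pe^{i\vartheta}$. Define $\sigma$ and $\ell$ by $\sigma=\sqrt{1+4P}=\coth(\ell/2)$. Then
\begin{equation}\label{geom}
S^2=4P+\delta^2\le\sigma^2,\qquad P-\Re Z=\tfrac12S^2(1-\delta^2),\qquad r\le r_P\equiv\tfrac12(1+\sigma).
\end{equation}
With $a=\log(\rho/r)$, Eq.~(\ref{q}) reads $q=P\sinh a/a$. Also $\delta^2=2P(\cosh a-1)$, so $|a|\le\ell$. It follows that
\[
q=r^2+\Re T+\tfrac12-\beta(a)\,\delta^2,\qquad\beta(a)=\frac{\cosh a-\sinh a/a}{2(\cosh a-1)} .
\]
The Taylor coefficients of $a^{2n}$ in the numerator and the denominator have the increasing ratio $n/(2n+1)$. So $\beta$ increases with $|a|$, from $1/3$ to $1/2$. Put
\[
B(P)=\beta(\ell)=P+\tfrac12-\frac\sigma{2\ell},\qquad\Upsilon(r)=r^2-2.4\log r .
\]
The function $B$ is decreasing, and $\Upsilon$ has its minimum at $r_*=\sqrt{1.2}$. We obtain
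\begin{equation}\label{red}
\psi_{2.4}-\Re T-\tfrac12\ge\Upsilon(r)-B(P)\,\delta^2 .
\end{equation}
Equality holds on the ray, where $\delta=-1$, $\vartheta=0$ and $r=r_P$. Since $\Re T$ is harmonic, it suffices to find minorants of the right side.

(b) {\it Two inequalities in one variable.} Differentiation gives
\[
-(PB_P)_P=H-1,\qquad\big(P\,\partial_P\Upsilon(r_P)\big)_P=1+\frac1{2\sigma}-\frac{1.9}{\sigma^3},
\]
where
\[
\sigma^3H=\frac{1+\sigma^2}{2\ell}+\frac\sigma{\ell^2}+\frac{2+2\cosh\ell}{\ell^3}.
\]
We claim that, for all $\ell>0$,
\begin{equation}\label{two}
H\ge0.95,\qquad\sigma^3H+\tfrac12\sigma^2+\tfrac17\sigma^3\ge1.9 .
\end{equation}

The left side of the second inequality is convex in $\ell$, being a sum of products of log-convex functions. At $\ell=3.8,\,3.9,\,4$ its values are $1.9096,\,1.9061,\,1.9064$, to four decimals. By convexity it exceeds $1.902$ everywhere.

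For the first inequality write $\ell=2y$. Then $4y^3\cosh^3y\,(H-0.95)$ equals
\[
\tfrac{y^2}2(\sinh3y-\sinh y)+\tfrac y4(\cosh3y-\cosh y)+\tfrac18(\sinh5y-\sinh3y-2\sinh y)-0.95\,y^3(\cosh3y+3\cosh y).
\]
This odd function has no linear term. Its coefficients of $y^3,y^5,\ldots,y^{11}$ are at least $0.2,\ 0.3,\ -0.181,\ -0.043,\ 0.028$. For odd $n\ge13$ the coefficient of $y^n$ is positive, because $5^n-3^n-2>7.6\,n(n-1)(n-2)(3^{n-3}+3)$ by induction from $n=13$. With $s=y^2$, the function is therefore at least $y^3$ times
\[
s(s-2)^2(0.028s+0.069)+(0.2+0.024s-0.017s^2).
\]
The last bracket is positive for $s\le4$. For $s\ge4$ the first term is at least $0.112s^2$. This proves Eq.~(\ref{two}).

(c) {\it The part $r\ge r_*$ of the ray.} Let $c(P)=P/20$ for $P\le2.3$, and $c(P)=0.02875\,[5-(2.3/P)^4]$ for $P\ge2.3$. This function is $C^1$ and satisfies $c\le2P/[3(1+4P)]$. Define
\[
v_1=\Upsilon(\max(r,r_*))-B(P)+c(P)(1-\cos\vartheta).
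\]
By Eq.~(\ref{geom}) the last term is at most $(1-\delta^2)/3\le B(1-\delta^2)$. So $v_1$ is a minorant of the right side of Eq.~(\ref{red}), with equality on the ray for $r\ge r_*$.

The function $v_1$ is continuous, and away from $T=0,-1$ it is $C^1$ and piecewise smooth. With primes denoting derivatives in $\log P$,
\[
\Delta v_1=4\cdot\mathbf 1_{r>r_*}+\frac{|1+4Z|}{P^2}\Big[P(H-1)+c''(1-\cos\vartheta)+c\cos\vartheta\Big].
\]
For $P<2.3$ the bracket equals $P(H-0.95)\ge0$. For $P>2.3$ we have $r>r_*$, since $P\le r(1+r)$. There the bracket is at least $-P/20-1.07$, so the second term exceeds $-3$. Hence $v_1$ is subharmonic, the two exceptional points being removable.

(d) {\it The part $r\le r_*$ of the ray.} Let $P_1=r_*(r_*-1)=0.10455\ldots$ and $U(P)=\Upsilon(\min(r_P,r_*))-B(P)$. Then $U$ is $C^1$ and $U\le\Upsilon(r)-B$. By Eq.~(\ref{two}), $U+P/7$ is convex in $\log P$: use the second inequality for $P<P_1$ and the first for $P>P_1$. Let $\Theta(P)$ equal $U+P/7$ for $P\le P_1$, and continue it for $P>P_1$ along its tangent line in $\log P$. Then $\Theta\le U+P/7$. Also $\Theta$ is convex in $\log P$ and has a finite limit as $P\to0$. Therefore
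\[
v_2=\Theta(P)-\tfrac17\Re Z
\]
is subharmonic. It equals the right side of Eq.~(\ref{red}) on the ray for $r\le r_*$. We must check that it is a minorant.

If $S^2\le14/3$, Eq.~(\ref{geom}) gives $v_2\le U+(1-\delta^2)/3\le\Upsilon(r)-B\delta^2$.

If $S^2\ge14/3$, then $P>3/4$, so $B\le B(3/4)<0.34$. At $P_1$ the value of $\Theta$ is $0.6355\ldots$ and its slope in $\log P$ is $0.0303\ldots$. Since $\log P\le\log(S^2/4)\le S^2/8+\log2-1$, we get $\Theta\le0.697+0.004S^2$. The tangent to $\log r$ at $r=1.2$ gives $\Upsilon(r)\ge(r-1)^2+0.962$. Substituting $r=(S-\delta)/2$ and $\Re Z=-S^2/4+\delta^2(S^2/2-1/4)$, and putting $y=S-2>0$, we find
\[
\Upsilon(r)-B\delta^2-v_2\ge\frac{y^2+4y+2.236}{14}\,\delta^2-\frac y2\,\delta+(0.21y^2-0.16y+0.105).
\]
By the inequality of arithmetic and geometric means, the coefficient of $\delta^2$ is at least $0.49y$ and the last bracket is at least $0.136y$. Since $4\times0.49\times0.136>1/4$, this quadratic in $\delta$ is positive. \done

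\begin{lemma}\label{L5}
For $0<\alpha\le2.4$ the domain $\Omega_\alpha$ is admissible. If $\alpha<\alpha'\le2.4$, every number between the conformal radii $R_\alpha$ and $R_{\alpha'}$ is the conformal radius of an admissible domain $\Omega$ with $\Omega_\alpha\subset\Omega\subset\Omega_{\alpha'}$.
\end{lemma}

\pf We use the method of moving planes \cite{Serrin} on the cylinder $\zeta=\log(1+1/T)=a+ib$, with $b$ taken modulo $2\pi$. The points $T=0,-1,\infty$ correspond to $a=+\infty$, $a=-\infty$ and $\zeta=0$. The ray of Lemma \ref{L4} corresponds to $b=0$, $a<0$.

The function $V=V_\alpha$ vanishes near $\zeta=0$. Elsewhere, by Eq.~(\ref{qsum}),
\[
\Delta V\le\mu\equiv4\sum_n|\zeta+2\pi in|^{-4},
\]
with equality where $V>0$. The density $\mu$ decreases with $|a|$. It also decreases with $|b|\in[0,\pi]$, because it is a positive mixture of periodized Gaussians in $b$. Further, $V=\alpha a-u_\alpha(0)+o(1)$ as $a\to+\infty$, and $V$ tends to a constant as $a\to-\infty$.

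Let $\iota$ be either the reflection $b\mapsto2b_0-b$, considered on the strip $b_0<b<b_0+\pi$ with $0<b_0<\pi$, or the reflection $a\mapsto2a_0-a$, considered on $a>a_0>0$. In both regions $\mu\circ\iota\ge\mu$. So $V\circ\iota-V$ is subharmonic wherever it is positive. It vanishes on the boundary and has a nonpositive limit at the ends, and hence it is nonpositive. We conclude that $V$ is nondecreasing in $|b|\in[0,\pi]$, and nondecreasing in $a$ for $a>0$.

Every point outside $\Omega_\alpha$ can thus be joined to the line $b=0$ by lowering $|b|$, without entering $\Omega_\alpha$. It can then be joined to $\zeta=0$ along that line, by monotonicity if $a>0$ and by Lemma \ref{L4} if $a<0$. The complement of $\Omega_\alpha$ in the sphere is therefore connected, and it contains $-1$. So $\Omega_\alpha$ is admissible, and it meets the positive axis in an interval $(0,T_\alpha)$.

To interpolate, first take $\Omega_\alpha\cup(\Omega_{\alpha'}\cap\{|b|>b_0\})$, with $b_0$ decreasing from $\pi$ to $0$. The last of these sets is $\Omega_{\alpha'}\setminus[T_\alpha,\infty)$. Then take $\Omega_{\alpha'}\setminus[T',\infty)$, with $T'$ increasing from $T_\alpha$ to $T_{\alpha'}$. All these sets are connected, since one can raise $|b|$ to $\pi$ and then raise $a$. Their complements are connected by the preceding argument, so they are admissible.

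The family is continuous under increasing unions and under interiors of decreasing intersections. For the latter, note that a point on $|b|=b_0$ belongs to $\Omega_\alpha$ if the points with slightly smaller $|b|$ do. By the Carath\'eodory kernel theorem \cite{Pomm}, the conformal radius varies continuously along the family. \done

\begin{lemma}\label{L6}
$\sup_{\alpha>0}u_\alpha(0)\ge\kappa$.
\end{lemma}

\pf Let $\omega_\alpha$ be the harmonic measure of $\Omega_\alpha$ at $0$, so that $u_\alpha(0)=\int\psi_\alpha\,d\omega_\alpha$. Suppose that $R_{2.4}=e^{-\nu}\le1$. Then Eq.~(\ref{dom}) and Lemma \ref{L3} give $u_{2.4}(0)\ge1.326$. But subharmonicity and Eq.~(\ref{upper}) give $u_{2.4}(0)<1.3253$. Hence $R_{2.4}>1$. By Eq.~(\ref{bdd}), $R_\alpha<1$ for small $\alpha$, and $R_\alpha<12$ for $\alpha\le2.4$.

There are therefore $\alpha<\alpha'\le2.4$, arbitrarily close together, with $R_\alpha<1\le R_{\alpha'}$. Let $\Omega$ be the intermediate domain of radius $1$ from Lemma \ref{L5}, with harmonic measure $\omega$. Its boundary lies outside $\Omega_\alpha$, so $u_\alpha=\psi_\alpha$ there. Using Eq.~(\ref{dom}) and the subharmonicity of $u_\alpha$, we obtain
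\[
\kappa\le\int q\,d\omega=\int u_\alpha\,d\omega\le\int u_\alpha\,d\omega_{\alpha'}\le\int\psi_\alpha\,d\omega_{\alpha'}=u_{\alpha'}(0)+(\alpha'-\alpha)\log R_{\alpha'} .
\]
Let $\alpha'-\alpha\to0$. \done

We now return to the network. Lemmas \ref{L2} and \ref{L6} give $J\ge\kappa d$ for every resetting schedule. Lemma \ref{L1} then gives $\liminf I_L/L\ge\kappa d$ for {\it every} schedule. This is the lower bound of Theorem \ref{T1}.

To approach the bound, take $C_{ij}=\lambda(t)/N$, so that $A=\lambda(t)I$ and the problem is scalar. We show that a rapidly varying $\lambda$ can imitate all the delays of Eq.~(\ref{geq}). The mechanism is the commutator construction of geometric control theory \cite{Chow}.

Fix $(k_j)$ with $\int g^2\,dt<\infty$ and an integer $L$. Put $y_n(s)=x(n+s)$ for $0\le n<L$, and let $X$ now be the nilpotent shift $(Xy)_n=y_{n-1}$, with $y_{-1}=0$. The noise-free equation becomes $y_n'=-\lambda(n+s)y_{n-1}$. Its fundamental matrix $E(s)$ is lower triangular with unit diagonal. The matching condition $y(0)=Xy(1)$ gives
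\begin{equation}\label{green}
\big(G(n+s,n'+s')\big)_{n,n'}=E(s)\Big[\mathbf 1_{s>s'}I+\big(I-XE(1)\big)^{-1}XE(1)\Big]E(s')^{-1}.
\end{equation}
Thus $I_L$ is a continuous function of the path $E$ in the uniform norm. For the path $E_0(s)=e^{-sK(X)}$, the same formula gives the response $g(t-t')$ of Eq.~(\ref{geq}), whose cost is at most $L\int g^2\,dt$.

Let $e_{ij}$ denote the matrix units. Switching on one of the gains $\lambda(n+s)$ multiplies $E$ by $I+\theta e_{n,n-1}$, for any real $\theta$ and in an arbitrarily short time. For $i>j>l$, the group commutator of $I+\theta e_{ij}$ and $I+\theta'e_{jl}$ is $I+\theta\theta'e_{il}$. Hence a unit lower triangular matrix that tends to $I$ is a product of a bounded number of these available factors, each of which tends to $I$. Divide $[0,1]$ into $M$ steps, and realize $E_0(1/M)$ in this way during each step. Then $E\to E_0$ uniformly as $M\to\infty$.

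So some piecewise constant $\lambda$ has $I_L\le d\,(L\int g^2\,dt+1)$. Applying Lemma \ref{L1} and letting $L\to\infty$, we obtain resetting, piecewise constant $\lambda$ with $J$ arbitrarily close to $\kappa d$. This completes the proof of Theorem \ref{T1}.

Two remarks are in order. First, the directed star, with $C_{i1}=\lambda(t)$ for $i\ne1$ and all other couplings zero, also has $A=\lambda I$. So $N-1$ links suffice to approach the limit.

Second, our construction uses strong couplings of alternating sign, but the static value is beaten even by nonnegative ones. Let $\lambda=0$ for one time unit and $\lambda=1/\epsilon$ for a time $\epsilon$, periodically. As $\epsilon\to0$, an impulse at phase $s\in(0,1)$ survives for a time $2-s$ and is then cancelled. This gives $\mathcal W\to3D\tau(1-1/N)$.

It remains to consider nonlinear laws, and we begin with the lower bound of Theorem \ref{T2}. Let $W$ be the Brownian motion with $\dot W=\eta$. Write the linear Wiener--It\^o component of $\Pi h(t)$ as $\int\mathbf G(t,t')\,dW(t')$, and put $\hat g=\mathrm{tr}\,\mathbf G/d$. Since $\mathbf G$ has rank at most $d$, Bessel's inequality gives
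\[
\langle|\Pi h(t)|^2\rangle\ge d\int_0^t\hat g(t,t')^2\,dt' .
\]

For $s\ge1$, the state $h(s)$ equals $W(s)-W(s-1)$ plus a function of the noise before time $s-1$. Given that earlier noise and this increment, the conditional mean of $W$ on $[s-1,s]$ is linear in time. Therefore the linear kernel of the drift $F(s+1,h(s))$ is {\it constant} for $t'\in(s-1,s)$, and it vanishes for $t'>s$. It follows that $\hat g(t,t')=1$ for $0<t-t'<1$, and that for some continuous function $Y$,
\[
\hat g(t'+1+s,t')=1-Y(t'+s)+Y(t')\qquad(0<s<1,\ t'\ge1).
\]
Put $\varphi(t')=\int_0^1[1-Y(t'+s)+Y(t')]^2ds$. Then
\[
\int_0^{L+2}\langle|\Pi h|^2\rangle\,dt\ge d\int_1^L(1+\varphi)\,dt' .
\]

We may assume $\int_1^L\varphi\,dt'\le L$. Choose $t_0\in[1,1+\sqrt L]$ and $t_1\in[L-\sqrt L,L]$ at which $\varphi\le\sqrt L$. Then $\int_0^1|Y(t_i+s)-Y(t_i)|\,ds\le1+L^{1/4}$ for $i=0,1$. Hence, uniformly in $s$,
\[
\int_{t_0}^{t_1}[Y(t'+s)-Y(t')]\,dt'=s\,[Y(t_1)-Y(t_0)]+O(L^{1/4}).
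\]
By Jensen's inequality, the mean of $\varphi$ on $[t_0,t_1]$ is at least $\min_k\int_0^1(1-ks)^2ds-o(1)=\frac14-o(1)$. Restoring units gives $\mathcal W\ge\frac52D\tau(1-1/N)$.

For the second assertion of Theorem \ref{T2}, the network can serve as its own clock. Let $\lambda$ be a resetting, piecewise constant gain of period $m$, and set
\begin{equation}
F_i(h)=v-\lambda(\bar h/v)\,(h_i-\bar h),
\end{equation}
with a large constant drift $v$. Then $\bar h(t)=vt+\bar W(t)$, where $\bar W$ is the average of the $W_i$. So $x$ obeys Eq.~(\ref{xeq}) with the bounded random gain $\lambda\big(t-1+\bar W(t-1)/v\big)$, which is independent of $\Pi\eta$.

Condition on the past of the clock, and consider a time window of fixed length. As $v\to\infty$, the gain on this window approaches a translate of $\lambda$ in $L^1$, in probability and uniformly in the initial phase. By Gronwall's inequality, the propagator of noise-free histories across the window is bounded and converges likewise. For a window of length $2m+1$ the limiting propagator is zero. Its conditional mean square norm is therefore at most $1/2$ for large $v$.

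It follows that $\langle\|G(t,t')\|^2\rangle$ decays exponentially in $t-t'$, uniformly in $t'$ and in large $v$. The phase of the clock modulo $m$ becomes uniformly distributed as $t'\to\infty$. Dominated convergence now gives $N\mathcal W\to J(\lambda I)$ as $v\to\infty$. Together with Theorem \ref{T1}, this proves Theorem \ref{T2}.

In summary, we have determined the fundamental limit of synchronization efficiency for prescribed time-dependent linear couplings with a uniform delay, with no restriction on their sign, strength or direction. It equals $f_*D\tau(1-1/N)$, with $2.652<f_*<2.696$. The best that time dependence can do is to imitate a static feedback with the delays $\tau,2\tau,3\tau,\ldots$, and noncommuting network structures bring no further gain.

For nonlinear memoryless laws of polynomial growth we have shown that the optimal constant lies between $5/2$ and $f_*$. Such laws can therefore beat the static value $3.06$, but they cannot reach the value $2$ of a controller with memory. We have not determined whether they can go below $f_*$.

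\end{document}
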